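# Sharp Bounds on the Trade-off between Adversarial Robustness and Recourse Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training changes how much a rejected individual must do to obtain a favorable prediction. Krishna, Agarwal, and Lakkaraju (2023) bounded this change for logistic regression, but their bound does not vanish with the attack radius. We determine the worst-case change for $N$ gradient steps of standard size $\eta$, started at zero, against $\ell_\infty$ attacks of radius $\epsilon$ in dimension $d$. On arbitrary data, the robust and non-robust weights differ by at most $N\eta\epsilon\sqrt d/2$, which gives a cost bound with optimal constants. On data with margin $\gamma$, put $\kappa=\epsilon\sqrt d/\gamma\le 1/2$. We show that the worst-case change in the cost of reaching the decision boundary from a unit-norm instance is

$$\Theta\Big(\min\Big\{\kappa\sqrt{\log(e+\gamma^2N\eta)},\ \sqrt\kappa\Big\}\Big)$$

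in every dimension $d\ge4$. The change is therefore small uniformly in training time, and the best uniform rate is the square root of the attack radius. We also give bounds for wide networks and for recourse validity.

## 1 Introduction

A model used for lending or hiring is often expected to meet two requirements. It should resist small adversarial changes to its input, and it should offer rejected individuals an affordable way to reverse the decision. Both requirements concern the position of the decision boundary, so training for the first affects the second.

Krishna et al. (2023) studied this effect theoretically. Their main result (Theorem 1) compares the recourses $\zeta_{\rm R}$ and $\zeta_{\rm NR}$ of a robust and a non-robust logistic regression model. In the normalization of Section 3, it bounds the cost difference by

$$\frac{2\|w_{\rm NR}\|+\Delta_0}{\|w_{\rm NR}\|(\|w_{\rm NR}\|-\Delta_0)},\qquad \Delta_0=N\eta(R+\epsilon\sqrt d), \tag{1}$$

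where $R$ is the norm of the training input. The derivation needs $\Delta_0<\|w_{\rm NR}\|$, which never holds when training starts at zero. When it does hold, (1) is at least $2/\|w_{\rm NR}\|$, even if $\epsilon=0$ and the two models coincide. The dependence of the cost on the degree of robustness was thus left open.

**Present work.** We determine this dependence in the worst case.

1. On arbitrary data, we replace $\Delta_0$ by $N\eta\epsilon\sqrt d/2$. We replace (1) by a bound that vanishes linearly in $\epsilon$ and has optimal constants (Theorem 1).
2. On data with a margin, we prove a bound that stays small for all training times. We match it, up to an absolute constant, for all $N\ge2$, $d\ge4$ and $\kappa\le1/2$ (Theorem 2).
3. We extend the upper bounds to wide networks and to validity (Theorems 3 and 4).

Our upper bounds hold for every attack within the budget, including approximate ones. Unlike (1), they assume the usual smoothness condition on the step size.

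## 2 Related Work

**Algorithmic Recourse.** Wachter et al. (2017) and Ustun et al. (2019) formulated recourse as an optimization problem. Pawelczyk et al. (2022) derived closed forms for linear scores. Later work studied how recourse responds to data deletion (Pawelczyk et al., 2023) and how to protect it against model changes (Upadhyay et al., 2021; Turbal et al., 2025).

**Adversarial Examples and Robustness.** Adversarial training is due to Goodfellow et al. (2015) and Madry et al. (2018). On separable data, standard gradient descent converges in direction to the maximum-margin classifier (Soudry et al., 2018). Adversarial training converges to its robust counterpart (Li et al., 2019; Feng and Paudice, 2026). These results describe limits on a fixed dataset. We compare the two runs at every finite time, uniformly over datasets, and find a different rate.

We use the perceptron argument and the logarithmic comparison point from the analysis of logistic regression by Ji and Telgarsky (2018). Coupling two gradient runs comes from stability analysis (Hardt et al., 2016; Xiao et al., 2022). Summing gradient errors as is done there would lose a factor of order $1+R\sqrt{N\eta}$ in Lemma 1. Our lower bound is inspired by the square-root sensitivity of sweeping processes and the rotating examples in that theory (Moreau, 1977; Krejčí, 1999).

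**Intersections between Adversarial ML and Model Explanations.** Pawelczyk et al. (2022) compare recourses with adversarial examples for one fixed model. Hardy et al. (2023) study empirically how adaptive attack radii affect recourse costs. The closest work is Krishna et al. (2023), whose plan of first bounding weights and then costs we follow. We know of no later improvement of (1).

## 3 Preliminaries

**Notation.** The training set is $(x_i,y_i)_{i\le n}$, with $y_i=\pm1$ and $\|x_i\|\le R$. Unmarked norms are Euclidean. We write $z_i=y_ix_i$, use $\mathbb E$ for the average over $i$, and set

$$\sigma(m)=\frac1{1+e^{-m}},\qquad T=N\eta,\qquad \rho=\epsilon\sqrt d.$$

The data have *margin* $\gamma>0$ if some unit vector $w^*$ satisfies $\langle w^*,z_i\rangle\ge\gamma$ for all $i$.

**Adversarially Robust Models.** Both models have a linear score $f(x)=\langle w,x\rangle$ and are trained on the logistic loss:

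$$v_{t+1}=v_t+\eta\,\mathbb E\big[\sigma(-\langle v_t,z_i\rangle)z_i\big],\qquad w_{t+1}=w_t+\eta\,\mathbb E\big[\sigma(-\langle w_t,\tilde z_{i,t}\rangle)\tilde z_{i,t}\big]. \tag{2}$$

Here $\tilde z_{i,t}=z_i+\delta_{i,t}$, and an *attack* is any choice of perturbations with $\|\delta_{i,t}\|\le\rho$. The *exact attack* is the $\ell_\infty$ loss maximizer $\delta_{i,t}=-\epsilon\,\mathrm{sign}(w_t)$, with $\mathrm{sign}(0)=0$. We put $w_{\rm NR}=v_N$ and $w_{\rm R}=w_N$. Unless stated otherwise, $v_0=w_0=0$. Throughout, we assume

$$\eta(R+\rho)^2\le4. \tag{3}$$

**Score CounterFactual Explanations (SCFE).** For an instance $x$ and target score $s$, SCFE minimizes $(f(x+\zeta)-s)^2+\lambda\|\zeta\|^2$. The minimizer is

$$\zeta=\frac{s-\langle w,x\rangle}{\|w\|_\lambda^2}\,w,\qquad \|w\|_\lambda:=\sqrt{\lambda+\|w\|^2}.$$

We allow $\lambda=0$ when $w\ne0$, which gives the nearest point with score $s$. Krishna et al. use $\lambda\zeta$ in place of $\zeta$, so our cost bounds convert to their convention on multiplying by $\lambda$. The *cost difference* is $D(x)=\|\zeta_{\rm R}\|-\|\zeta_{\rm NR}\|$.

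## 4 Our Theoretical Analysis

We treat cost first and validity second. Complete proofs are in Appendix A.

### 4.1 Cost Analysis

**Linear models on arbitrary data.**

**Lemma 1** (Weight difference on arbitrary data). *For every dataset and every attack,*

$$\|w_{\rm R}-w_{\rm NR}\|\le\Delta:=\tfrac12N\eta\epsilon\sqrt d.$$

*For an arbitrary common initialization $w_0$, the same holds with $\Delta=\frac32\rho T+\frac12\rho\sqrt T\|w_0\|$.*

*Proof sketch.* The attack changes both the training vectors and their sigmoid coefficients. The second effect grows as the non-robust loss falls, but the first shrinks by at least as much. See Appendix A.1. ∎

*Implications:* The data norm no longer appears in the bound. Condition (3) cannot be relaxed by more than a factor of two. Indeed, for the one-dimensional data $z=\pm1$ and the attack $\delta\equiv\epsilon$, we have $v_N=0$ and $w_N=2\epsilon(1-(1-\eta/4)^N)+o(\epsilon)$. The coefficient of $\epsilon$ grows exponentially in $N$ when $\eta>8$.

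For $0\le\theta<1$, define

$$B(\theta)=\theta\|x\|+\frac{\theta}{1-\theta}\cdot\frac{|s|}{\|w_{\rm NR}\|_\lambda}.$$

For $\theta\ge1$, set $B(\theta)=\theta\|x\|$ if $s=0$, and $B(\theta)=\infty$ otherwise.

**Theorem 1** (Cost difference of SCFE on arbitrary data). *For every dataset, attack and instance,*

$$|D(x)|\le\|\zeta_{\rm R}-\zeta_{\rm NR}\|\le B\big(\Delta/\|w_{\rm NR}\|_\lambda\big).$$

*With zero initialization, neither term of $B$ can be multiplied by an absolute constant smaller than one. This is so even for bounding $|D(x)|$ under the exact attack.*

*Proof sketch.* After adding one coordinate, the recourse is an inversion minus a projection, and both have exact perturbation formulas. See Appendix A.2. ∎

*Implications:* For recourse to the decision boundary ($s=0$),

$$|D(x)|\le \frac{N\eta\epsilon\sqrt d\,\|x\|}{2\|w_{\rm NR}\|_\lambda},$$

with no smallness condition on $\Delta$.

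**Linear models on data with a margin.** Theorem 1 weakens as training continues. A margin prevents this. Put

$$\kappa=\rho/\gamma,\qquad \Lambda=\log(e+\gamma^2T),\qquad \omega=\min\{\kappa\sqrt\Lambda,\sqrt\kappa\}.$$

**Lemma 2** (Weight difference under a margin). *If the data have margin $\gamma$ and $\kappa\le1/2$, then every attack satisfies $\|w_{\rm R}-w_{\rm NR}\|\le12\,\omega\|w_{\rm NR}\|$.*

*Proof sketch.* We weight each step's error by the current sigmoid coefficients. The perceptron argument bounds their sum. See Appendix A.3. ∎

**Theorem 2** (Sharp cost difference of SCFE under a margin). *Let $0<\kappa\le1/2$.*

*(a) For every dataset with margin $\gamma$ and every attack,*

$$|D(x)|\le\|\zeta_{\rm R}-\zeta_{\rm NR}\|\le B(12\omega).$$

*In particular, $|D(x)|\le12\omega\|x\|$ when $s=0$.*

*(b) There is an absolute constant $c>0$ with the following property. Let $d\ge4$, $N\ge2$ and $R\ge201\gamma$, and use the exact attack. There exist a dataset with margin $\gamma$ and size $n\le e+\gamma^2T$, and unit vectors $x_\pm$ rejected by both models, such that*

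$$D(x_+)\ge c\,\omega,\qquad D(x_-)\le-c\,\omega$$

*for $s=0$ and all $0\le\lambda\le\min\{\|w_{\rm R}\|^2,\|w_{\rm NR}\|^2\}$. For $\lambda=0$ and every $s\ge0$, we have $\max_\pm|D(x_\pm)|\ge c\,\omega$.*

*Proof sketch.* Part (a) follows from Lemma 2. For (b), we build $K\asymp\min\{\Lambda,1/\kappa\}$ rare groups that become influential one after another. Together they push the weights along a spiral and turn the classifier by an angle of order $K^{-1/2}$. Translating the data by order $1/K$ suppresses these pushes.

All weights stay positive, so adversarial training acts as a translation by $\kappa$. We divide the large translation into steps of size $\kappa$. One of these steps must turn the classifier by order $\kappa\sqrt K$. See Appendix A.4. ∎

*Implications:* Over all datasets and training times, the worst case is $\Theta(\sqrt\kappa)$. No bound linear in $\kappa$ can hold uniformly.

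The limiting classifiers do not show this effect. Let $\mathcal P$ be the convex hull of the $z_i$. The standard and robust maximum-margin directions are those of the minimum-norm points of $\mathcal P$ and $\mathcal P+[-\epsilon,\epsilon]^d$. The latter is the minimum-norm point of some translate $\mathcal P+b$ with $\|b\|\le\rho$. That point is $b+\mathrm{Proj}_{\mathcal P}(-b)$, a 1-Lipschitz function of $b$. So the angle between the two limiting directions has sine at most $\kappa$.

**Wide neural networks.** Consider the ReLU tangent kernel $K^\infty(x,x')=\langle x,x'\rangle(\pi-\angle(x,x'))/2\pi$, with feature map $\Phi$. Train $f=\langle w,\Phi(\cdot)\rangle$ by (2), where the attack moves each input by at most $\rho$ before $\Phi$ is applied. For any set $\mathcal A$ of candidate counterfactuals and any cost function, let

$$C_f(s)=\inf\{\mathrm{cost}(x,x'):x'\in\mathcal A,\ f(x')\ge s\}.$$

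**Theorem 3** (Cost comparison for wide networks). *Suppose $\|x'\|\le R_{\mathcal A}$ on $\mathcal A$, and put $\Gamma=\frac14TR_{\mathcal A}\sqrt{\rho^2+2R\rho/\pi}$. Then, for every $s$,*

$$C_{f_{\rm NR}}(s-\Gamma)\le C_{f_{\rm R}}(s)\le C_{f_{\rm NR}}(s+\Gamma).$$

*Proof sketch.* Apply Lemma 1 in feature space. See Appendix A.5. ∎

*Implications:* Robust training costs an individual no more than raising the target score by $\Gamma$. The score is not linearized in the input. Taking $\mathcal A$ inside the range of a decoder covers manifold-based recourse.

### 4.2 Validity Analysis

As in Krishna et al., we measure the validity of a counterfactual $x'$ by $\sigma(f(x'))$.

**Theorem 4** (Validity difference for linear models). *Let $\theta=\Delta/\|w_{\rm NR}\|_\lambda$, or let $\theta=12\omega$ under the hypotheses of Lemma 2. If $B(\theta)<\infty$, then*

$$\big|\sigma(f_{\rm R}(x+\zeta_{\rm R}))-\sigma(f_{\rm NR}(x+\zeta_{\rm NR}))\big|\le\tfrac14\sqrt\lambda\,B(\theta).$$

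*Proof sketch.* The coordinate added for Theorem 1 records how far the recourse falls short of its target. See Appendix A.6. ∎

*Implications:* Under a margin, the validity difference inherits the rate $\omega$ of the cost bound.

## 5 Conclusion

We determined how far adversarial training can change the cost of recourse for logistic regression. On arbitrary data, our bound is linear in small attack radii and has optimal constants. Under a margin, the worst case grows as the square root of the logarithm of training time, until it levels off at order $\sqrt{\epsilon\sqrt d/\gamma}$. Sharp bounds for networks and for large step sizes remain open.

## A Proofs for Section 4

The loss $L(v)=\mathbb E\log(1+e^{-\langle v,z_i\rangle})$ is convex, and by (3) its gradient is $1/\eta$-Lipschitz. We use three standard consequences. The gradient step is nonexpansive, and for every vector $a$,

$$L(v_{t+1})\le L(v_t)-\frac{\|v_{t+1}-v_t\|^2}{2\eta}, \tag{4}$$

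$$\|v_{t+1}-a\|^2\le\|v_t-a\|^2+2\eta\big(L(a)-L(v_{t+1})\big). \tag{5}$$

### A.1 Proof for Lemma 1

Let $u_t=w_t-v_t$ and $b_t=\rho\|v_t\|$. At step $t$, suppress indices and write

$$p=\sigma(-\langle w_t,\tilde z\rangle),\qquad q=\sigma(-\langle v_t,z\rangle),\qquad \chi=\langle v_t,z\rangle-\langle w_t,\tilde z\rangle.$$

Put $\bar p_t=\mathbb Ep$ and $\bar q_t=\mathbb Eq$. Since $\chi=\log\frac p{1-p}-\log\frac q{1-q}$,

$$(p-q)\chi\ge4(p-q)^2,\qquad (p-q)\chi\ge(p-q)\log\frac pq\ge\frac{2(p-q)^2}{p+q}. \tag{6}$$

Write $u_{t+1}=u'+\eta\,\mathbb E[q\delta]$, where $u'=u_t+\eta\,\mathbb E[(p-q)\tilde z]$. We have $\langle u_t,\tilde z\rangle=-\chi-\langle v_t,\delta\rangle$. Jensen's inequality, (3) and (6) give

$$\begin{aligned}\|u'\|^2-\|u_t\|^2&\le\eta\,\mathbb E\big[-2(p-q)\chi+2b_t|p-q|+4(p-q)^2\big]\\&\le\eta\,\mathbb E\big[2b_t|p-q|-(p-q)\chi\big]\le\eta A_t,\end{aligned}$$

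where

$$A_t=\min\big\{b_t^2/4,\ (\bar p_t+\bar q_t)b_t^2/2,\ 2(\bar p_t+\bar q_t)b_t\big\}.$$

The first two entries come from (6) by maximizing a quadratic in $|p-q|$. The third comes from dropping $(p-q)\chi\ge0$. Hence

$$\|u_{t+1}\|\le\sqrt{\|u_t\|^2+\eta A_t}+\eta\rho\bar q_t. \tag{7}$$

For nonnegative numbers, $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$. So induction gives

$$\|u_N\|\le\Big(\eta\sum_{t<N}A_t\Big)^{1/2}+\rho\eta\sum_{t<N}\bar q_t. \tag{8}$$

*Zero initialization.* Put $F_t=\log2-L(v_t)\ge0$. Summing (4) and applying Cauchy–Schwarz gives $\|v_t\|^2\le2\eta tF_t$. An example with loss $\ell$ has $q=1-e^{-\ell}$, so concavity gives

$$\bar q_t\le1-e^{-L(v_t)}=1-\tfrac12e^{F_t}\le\tfrac12(1-F_t).$$

If $\|u_t\|\le\eta\rho t/2$, then (7) with $A_t\le b_t^2/4$ yields

$$\|u_{t+1}\|\le\frac{\eta\rho}2\Big(\sqrt{t^2+2tF_t}+1-F_t\Big)\le\frac{\eta\rho}2(t+1).$$

This proves the first claim.

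*General initialization.* We have $\langle v_t,z\rangle=\log\frac{1-q}q\le\frac{1-2q}q$. Therefore

$$\|v_{t+1}\|^2-\|v_t\|^2\le\eta\,\mathbb E[2-4q+4q^2]\le2\eta.$$

Thus $\eta\sum_tA_t\le\frac14\rho^2(T\|w_0\|^2+T^2)$, and (8) gives the second claim. ∎

### A.2 Proof for Theorem 1

Let $\hat w=(w,\sqrt\lambda)$ and $\hat x=(x,0)$, and let $\Pi_{\hat w}$ be the orthogonal projection onto the line through $\hat w$. Then $\zeta$ consists of the first $d$ coordinates of

$$\hat\zeta=s\,\hat w/\|\hat w\|^2-\Pi_{\hat w}\hat x.$$

For nonzero vectors $a$ and $b$,

$$\Big\|\frac a{\|a\|^2}-\frac b{\|b\|^2}\Big\|=\frac{\|a-b\|}{\|a\|\|b\|},\qquad \|\Pi_a-\Pi_b\|_{\rm op}=\sin\angle(a,b)\le\frac{\|a-b\|}{\|b\|}.$$

Take $a=\hat w_{\rm R}$ and $b=\hat w_{\rm NR}$, and use $\|a\|\ge\|b\|-\|a-b\|$. This gives

$$\|w_{\rm R}-w_{\rm NR}\|\le\theta\|w_{\rm NR}\|_\lambda\quad\Longrightarrow\quad\|\hat\zeta_{\rm R}-\hat\zeta_{\rm NR}\|\le B(\theta). \tag{9}$$

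The upper bound now follows from Lemma 1.

For optimality, take $\lambda=0$ and the single training point $z=\epsilon\mathbf 1+h$, where $h\ne0$ has nonnegative coordinates. All weights are positive after the first step. So the exact attack replaces $z$ by $h$ at every later step.

Scale $z$ and $\epsilon$ by $\xi\to0$. All sigmoid coefficients tend to $1/2$, so

$$w_{\rm NR}/\xi\to\tfrac T2z,\qquad w_{\rm R}/\xi\to\tfrac T2(h+\epsilon\mathbf 1/N),\qquad \Delta/\|w_{\rm NR}\|\to\theta:=\rho/\|z\|.$$

Now let $N\to\infty$. The length of $h$ can be chosen to give any $\theta\in(0,1)$.

If $h$ lies on a coordinate axis, then $\sin\angle(w_{\rm R},w_{\rm NR})\to\theta\sqrt{1-1/d}$. For $s=0$, this sine equals $D(x)$ at a unit vector $x\perp w_{\rm NR}$ in the span of the two weight vectors. Letting $d\to\infty$ shows that the first term is optimal.

If $h$ is a multiple of $\mathbf 1$, then $\|w_{\rm R}\|/\|w_{\rm NR}\|\to1-\theta$. For $x=0$ and $s>0$, the ratio of $D(x)$ to the second term tends to one. ∎

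### A.3 Proof for Lemma 2

The case $\rho=0$ is trivial. Put $V=\|v_N\|$ and $\theta=\|u_N\|/V$. Taking inner products of (2) with $w^*$ shows that $V>0$ and

$$\eta\sum_{t<N}\bar q_t\le\frac V\gamma,\qquad \eta\sum_{t<N}\bar p_t\le\frac{\|w_N\|}{\gamma-\rho}\le\frac{2(1+\theta)V}\gamma.$$

Since $L(v_t)$ decreases, (5) with $a=v_N$ gives $\|v_t-v_N\|\le V$ for $t\le N$. Hence $b_t\le2\rho V$.

Next take $a=\Lambda w^*/\gamma$ in (5). Then $L(a)\le e^{-\Lambda}$, so $\|v_N-a\|^2\le(\Lambda^2+2)/\gamma^2$. Consequently

$$\gamma V\le3\Lambda. \tag{10}$$

The last two entries in the definition of $A_t$ now give

$$\eta\sum_{t<N}A_t\le\frac{(3+2\theta)V}{\gamma}\min\{2\rho^2V^2,4\rho V\}\le6(3+2\theta)\omega^2V^2.$$

By (8), $\theta\le\kappa+\omega\sqrt{18+12\theta}$. Since $\kappa\le\omega\le2^{-1/2}$, the ratio $k=\theta/\omega$ satisfies $k\le1+\sqrt{18+8.5k}$. This forces $k\le12$. ∎

### A.4 Proof for Theorem 2

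Part (a) follows from Lemma 2 and (9). Part (b) uses the following scalar estimate.

**Lemma 3** (Tracking). *Let $0<\nu\le1$ and $\phi_t=\log(2+\nu t)$. Suppose $m_0=0$ and $m_{t+1}=m_t+\nu\sigma(-m_t)+\psi_t$, where*

$$\sum_{t_1\le t<t_2}|\psi_t|\le E+\tfrac12(\phi_{t_2}-\phi_{t_1})\quad\text{for all }t_1\le t_2\le t^*.$$

*Then $|m_t-\phi_t|\le E+3$ for all $t\le t^*$.*

*Proof.* The increment $\phi_{t+1}-\phi_t$ lies between $\frac12\nu e^{-\phi_t}$ and $\nu e^{-\phi_t}\le\frac12$. If $m_t>\phi_t+2$, then $\nu\sigma(-m_t)$ is at most half this increment. If $m_t<\phi_t-2$, then $1+e^{m_t}\le\frac23e^{\phi_t}$, so $\nu\sigma(-m_t)$ is at least $\frac32$ times the increment.

If $m_t-\phi_t>2$, sum from the last earlier time at which this difference was at most $2$. The result is $m_t-\phi_t\le2+\nu+E$. If $m_t-\phi_t<-2$, sum from the last earlier time at which it was at least $-2$. The result is $m_t-\phi_t\ge-2-\frac34-E$. ∎

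**Reduction to an angle.** It suffices to make $w_{\rm R}$ and $w_{\rm NR}$ coordinatewise positive, with an angle $\varphi$ between them that is at least a constant times $\omega$.

To see this, let $x_+$ be the unit vector in their span with $x_+\perp w_{\rm NR}$ and $\langle w_{\rm R},x_+\rangle<0$. For $s=0$ and the stated range of $\lambda$, we have $D(x_+)\ge\frac12\sin\varphi\ge\varphi/\pi$. Define $x_-$ with the models exchanged. A small move toward $-\mathbf 1$, followed by normalization, makes both instances strictly rejected. When $\lambda=0$, raising $s$ adds the same number to $D(x_+)$ and $D(x_-)$, which gives the last assertion of (b).

Divide the data, $R$ and $\epsilon$ by $\gamma$, and multiply $\eta$ by $\gamma^2$. This only rescales the iterates. We may therefore assume $\gamma=1$, $\rho=\kappa$ and $\eta\le10^{-4}$. Put $M=\min\{\Lambda,1/\kappa\}$, so that $\omega=\kappa\sqrt M$. Let $\mathbf e=\mathbf 1/\sqrt d$, and fix a sufficiently large absolute integer $C_1$.

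**The case $M<C_1^2$.** Use the single point $z=h+\kappa\mathbf e$, where $h$ is a standard basis vector. Then $w_{\rm NR}$ is a positive multiple of $z$, and $w_{\rm R}=\frac\eta2z+\alpha h$ with $\alpha\ge\eta/3$. The component of $w_{\rm R}$ orthogonal to $z$ has length at least $\alpha\kappa/2$, while $\|w_{\rm R}\|\le3.25\alpha$. Hence $\sin\varphi\ge\kappa/7\ge\omega/(7C_1)$.

**Construction for $M\ge C_1^2$.** Set $K=\lfloor M/C_1\rfloor$ and $G=200$. Choose an integer multiple $H$ of $\log2$ such that

$$W=64H,\qquad S=20KW,\qquad 1.11S\le\Lambda\le1.2S.$$

This is possible because $\Lambda/K\ge C_1$. By the choice of $C_1$, both $H$ and $K$ exceed any absolute constants needed below.

Define $\mathbf f=(-1,\dots,-1,d-1)/\sqrt{d(d-1)}$ and $\vartheta=K^{-1/2}$. For $1\le k\le K$, let $\mathbf g_k$ have last coordinate zero and

$$(\mathbf g_k)_j=\sqrt{\tfrac2{d-1}}\cos\Big(\frac{2\pi j}{d-1}-k\vartheta\Big),\qquad 1\le j\le d-1.$$

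The unit vectors $\mathbf e$ and $\mathbf f$ are orthogonal to each other and to every $\mathbf g_k$. Since $d\ge4$, we have $\langle\mathbf g_j,\mathbf g_k\rangle=\cos((k-j)\vartheta)$. Coordinatewise, $\mathbf f\ge-\mathbf e/\sqrt3$ and $|\mathbf g_k|\le2\mathbf e$.

The data consist of the following groups, where $\beta_k=(4\ell_k+2H)/S-2\in[2,3]$.

| Group $i$ | Point $z_i$ | Level $\ell_i$ |
|---|---|---|
| $A$ | $\mathbf f+\mathbf e$ | $0$ |
| $B$ | $\mathbf f-\mathbf e$ | $S$ |
| $k=1,\dots,K$ | $2\mathbf f-\beta_k\mathbf e+G\mathbf g_k$ | $S+kW$ |

For $0\le r\le6H/S$, let the dataset $Z_r$ contain $e^{\ell_K-\ell_i}$ copies of $z_i-r\mathbf e$. These counts are integers, with sum at most $2e^{1.05S}\le e^\Lambda$. Labels may be assigned arbitrarily by setting $x=yz$. Every $Z_r$ has radius at most $201$ and margin $1$, witnessed by $\mathbf f$.

For $0\le\xi\le\kappa$, let $w_t^{r,\xi}$ be the *non-robust* run on $Z_r$ with $\xi\mathbf e$ added to the first update. Fix $r$ and $\xi$, and drop the superscripts. With $\nu=\eta/\sum_ie^{-\ell_i}\in[\eta/2,\eta]$, define

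$$m_i(t)=\langle w_t,z_i-r\mathbf e\rangle,\qquad \alpha_i(t)=\nu e^{-\ell_i}\sum_{t'<t}\sigma(-m_i(t')).$$

Then $w_t=\xi\mathbf e+\sum_i\alpha_i(t)(z_i-r\mathbf e)$ for $t\ge1$. Nonexpansiveness and (10) give

$$\|w_N^{r,\xi}-w_N^{r,0}\|\le\xi,\qquad \sum_i\alpha_i(N)\le\langle w_N,\mathbf f\rangle\le\|w_N\|\le4S. \tag{11}$$

We measure time by $\tau_t=\log(2+\nu t)$, so that $\tau_N\in[1.1S,1.2S]$. Write

$$h_t=\tau_{t+1}-\tau_t,\qquad \tau_t^+=(\tau_t-S)_+,\qquad P_k=G^2\alpha_k,\qquad \Theta=H-\tfrac12rS\in[-2H,H].$$

When $k$ and $t$ are understood, put $u=\tau_t-\ell_k$. The *window* of group $k$ is $|u|<W/2$. Since $h_t\ge\frac12\nu e^{-\tau_t}$,

$$P_k(t+1)-P_k(t)\le\min\{1,\ 2G^2e^{u}\sigma(-m_k(t))h_t\}. \tag{12}$$

We prove by induction on $t^*\le N$ that, for every $k$:

- **(I1)** $P_k(t^*)\le8H$.
- **(I2)** $P_k(t+1)-P_k(t)\le e^{-|u|/2}h_t$ for all $t<t^*$ outside the window of $k$.

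Both hold at $t^*=0$. Steps 1–3 assume them at $t^*$, and Step 4 closes the induction.

**Step 1: The groups $A$ and $B$.** For $t_1\le t_2\le t^*$, we claim

$$\sum_k\big(P_k(t_2)-P_k(t_1)\big)\le17H+\tau_{t_2}^+-\tau_{t_1}^+. \tag{13}$$

Steps with $\tau_t<S$ contribute at most $G^2e^S\sum_ke^{-\ell_k}\le1$. The other steps span a $\tau$-interval of length $l\le\tau_{t_2}^+-\tau_{t_1}^+$. This interval meets at most $2+l/W$ windows, and each contributes at most $8H$ by (I1). By (I2), increments outside the windows total at most $3e^{-W/4}l$. This proves (13).

For $i=A,B$, the margin $m_i$ obeys the recursion of Lemma 3 with rate $\nu_i=\nu e^{-\ell_i}\|z_i-r\mathbf e\|^2$. The associated $\phi_t$ is within $2$ of $\tau_t$ for $A$, and within $2$ of $\tau_t^+$ for $B$.

The shifted points $A$ and $B$ have inner product $r^2$. Their inner products with the other shifted points are at most $6$ in absolute value. The added vector $\xi\mathbf e$ changes each of these two margins by at most $1$. By (11) and (13), the total disturbance on $[t_1,t_2)$ is therefore at most

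$$1+4Sr^2+\frac6{G^2}(17H+4+\phi_{t_2}-\phi_{t_1})\le\frac H{200}+\frac12(\phi_{t_2}-\phi_{t_1}),$$

where we used $4Sr^2\le H/K$. Lemma 3 gives, for $t\le t^*$,

$$|m_A(t)-\tau_t|\le H/100,\qquad |m_B(t)-\tau_t^+|\le H/100. \tag{14}$$

**Step 2: Margins of the rare groups.** Put $a=\langle w_t,\mathbf e\rangle=(m_A-m_B)/2$. Direct expansion gives

$$m_k=\mu_k+\sum_jP_j(t)\langle\mathbf g_j,\mathbf g_k\rangle,\qquad \mu_k=m_A+m_B+(r-\beta_k)a.$$

By (14) and the choice of $\beta_k$, the term $\mu_k$ is within $H/20$ of

$$2u-\Theta+\big(1+\tfrac12(\beta_k-r)\big)(S-\tau_t)_+.$$

Define

$$\mathbf c_k=\sum_{j\le k}P_j(t^*)\mathbf g_j,\qquad I_k=\langle\mathbf c_{k-1},\mathbf g_k\rangle,\qquad X_k=\langle\mathbf c_k,\mathbf g_k\rangle=I_k+P_k(t^*).$$

The contribution of the groups $j\ne k$ to $m_k(t)-\mu_k(t)$ differs from $I_k$ by at most

$$\sum_{j<k}\big(P_j(t^*)-P_j(t)\big)+\sum_{j>k}P_j(t).$$

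Consider the terms with $j<k$ and $\ell_j\le\tau_t-W/2$, and those with $j>k$ and $\ell_j\ge\tau_t+W/2$. By (I2), they total $O(e^{-W/4})\le1$. At most $2|u|/W$ terms remain, each at most $8H$. So the error is at most $1+|u|/4$. For $t\le t^*$, we obtain

$$m_k(t)\ge I_k+P_k(t)-\Theta+2u-|u|/4-H/10, \tag{15}$$

and, if also $\tau_t\ge S$,

$$m_k(t)\le I_k+P_k(t)-\Theta+2u+|u|/4+H/10. \tag{16}$$

**Step 3: The push from one group.** First we show that

$$\tau_{t^*}\ge\ell_k+W/2\quad\Longrightarrow\quad X_k\ge\Theta-H/2. \tag{17}$$

Otherwise (16) gives $m_k(t)<0$ whenever $0\le u\le H/10$. There are at least $e^{\ell_k}(e^{H/10}-2)/\nu$ such steps. Each adds at least $\frac12G^2\nu e^{-\ell_k}$ to $P_k$, which contradicts (I1).

Next put $Q=(\Theta+H/2)_+$. Suppose $I_k+P_k(t)\ge Q+y$ with $y\ge0$. Then (15) gives $m_k\ge y+0.4H+2u-|u|/4$. Use $\sigma(-m)\le e^{-m}$ for $u\ge0$, and $\sigma(-m)\le e^{-m/4}$ for $u<0$. In both cases,

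$$e^u\sigma(-m_k)\le e^{-y/4-H/10-|u|/3}.$$

Since $\sum_te^{-|u|/3}h_t=O(1)$, (12) shows that all such steps together add at most $e^{-y/4}$ to $P_k$. A single step adds at most $1$. Therefore

$$I_k\le Q\ \Rightarrow\ X_k\le Q+2,\qquad I_k=Q+y>Q\ \Rightarrow\ P_k(t^*)\le e^{-y/4}. \tag{18}$$

In either case,

$$\|\mathbf c_k\|^2-\|\mathbf c_{k-1}\|^2=X_k^2-I_k^2\le(Q+2)^2.$$

In the first case this follows from $I_k\le X_k\le Q+2$. In the second, the left side is at most $2Q+2ye^{-y/4}+1\le2Q+4$. Summing over groups,

$$\|\mathbf c_k\|\le(Q+2)\sqrt K\le2H\sqrt K. \tag{19}$$

**Step 4: Closing the induction.** Let $u=\tau_{t^*}-\ell_k$. If $u\le-W/2$, then $P_k(t^*)\le G^2e^u\le1$. In this case (12) gives both claims at $t^*+1$.

Now suppose $u>-W/2$. For $k\ge2$, (17) applies to group $k-1$. Since $\|\mathbf g_k-\mathbf g_{k-1}\|\le\vartheta$, (19) gives

$$I_k\ge X_{k-1}-\vartheta\|\mathbf c_{k-1}\|\ge\Theta-\tfrac52H\ge-5H.$$

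Also $I_1=0$. Thus (18) gives $P_k(t^*)\le7H$, which proves (I1) at $t^*+1$.

If $u\ge W/2=32H$, then (12) and (15) bound the next increment by

$$2G^2e^{6.1H-3u/4}h_{t^*}\le e^{-u/2}h_{t^*}.$$

This proves (I2). From now on, take $t^*=N$.

**Step 5: All weights are positive for $1\le t\le N$.** Suppose $\tau_t<S/2$. By (14), $\alpha_A(t)\ge\frac12\nu te^{-2S/3}$, while the other coefficients total at most $2\nu te^{-S}$. Coordinatewise, $z_A-r\mathbf e\ge\mathbf e/3$, and every other point is at least $-500\mathbf e$. Hence $w_t>0$.

Suppose $\tau_t\ge S/2$. Put $b=\langle w_t,\mathbf f\rangle=(m_A+m_B)/2+ra\ge0$. By (14) and $\tau_t\le1.2S$, we have $a\ge S/4-H$ and $b\le1.4a+5H$. Using (I1),

$$w_t\ge\Big(a-\frac b{\sqrt3}-\frac{16KH}G\Big)\mathbf e\ge\Big(0.19a-3H-\frac S{1000}\Big)\mathbf e>0.$$

It follows by induction on $t$ that, for $r\ge\kappa$, *the robust run on $Z_{r-\kappa}$ is exactly $w^{r,\eta\kappa/2}$*. The first updates agree because $\mathrm{sign}(0)=0$. After that, the exact attack subtracts $\kappa\mathbf e$ from every point.

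**Step 6: The angle.** For $r=\xi=0$, we have $\Theta=H$, so (17) gives $X_k\ge H/2$ for all $k$. Put $Y_k=\sum_{j\le k}P_j(N)\sin((k-j)\vartheta)$. Then

$$\|\mathbf c_k\|^2=X_k^2+Y_k^2,\qquad Y_1=0,\qquad Y_{k+1}=Y_k\cos\vartheta+X_k\sin\vartheta.$$

Since $\cos^K\vartheta\ge1/2$,

$$\|\mathbf c_K\|\ge Y_K\ge\tfrac14H(K-1)\sin\vartheta\ge H\sqrt K/5.$$

For $r\ge4H/S$, on the other hand, $Q=0$, and (19) gives $\|\mathbf c_K\|\le2\sqrt K$.

The projection of $w_N$ onto the plane spanned by the $\mathbf g_k$ is $\mathbf c_K/G$. Also $S/3\le\|w_N\|\le4S$, by (14) and (11). Comparing the projections of the normalized weights shows that, for $r\in[4H/S,6H/S]$,

$$\angle(w_N^{0,0},w_N^{r,0})\ge\frac{H\sqrt K}{20GS}-\frac{6\sqrt K}{GS}\ge\frac{c_1}{\sqrt K},\qquad c_1=\frac1{51200\,G}.$$

We have $\kappa\le1/(C_1K)\le2H/S$. So some integer $J$ satisfies $J\kappa\in[4H/S,6H/S]$, and $J\le1/(K\kappa)$. By the triangle inequality for angles, some $1\le j\le J$ satisfies

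$$\angle\big(w_N^{(j-1)\kappa,0},w_N^{j\kappa,0}\big)\ge c_1\kappa\sqrt K.$$

Choose the dataset $Z_{(j-1)\kappa}$. Its non-robust weights are the first vector. By Step 5 and (11), its robust weights are within distance $\kappa$, and hence within angle $\kappa$, of the second. Therefore

$$\varphi\ge\kappa(c_1\sqrt K-1)\ge\tfrac12c_1\kappa\sqrt K\ge\frac{c_1}{2\sqrt{2C_1}}\,\omega.\qquad∎$$

### A.5 Proof for Theorem 3

Let $\|x\|\le R$ and $\|x'-x\|\le\rho$, and put $\varphi=\angle(x,x')$. Since $\varphi\cos\varphi\le\sin\varphi$ on $[0,\pi]$ and $\|x'\|\sin\varphi\le\rho$,

$$\|\Phi(x)-\Phi(x')\|^2=\tfrac12\|x-x'\|^2+\frac\varphi\pi\langle x,x'\rangle\le\frac{\rho^2}2+\frac{R\rho}\pi.$$

If either vector is zero, the inner-product term vanishes and the bound still holds.

Appendix A.1 uses only an inner product, a bound on the perturbations, and the fact that clean and perturbed vectors have norm at most $2/\sqrt\eta$. Since $\|\Phi(x)\|=\|x\|/\sqrt2$, it applies in feature space. Thus

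$$\|w_{\rm R}-w_{\rm NR}\|\le\tfrac T2\sqrt{\rho^2/2+R\rho/\pi}.$$

By Cauchy–Schwarz, $|f_{\rm R}-f_{\rm NR}|\le\Gamma$ on $\mathcal A$. Within $\mathcal A$, therefore,

$$\{f_{\rm NR}\ge s+\Gamma\}\subseteq\{f_{\rm R}\ge s\}\subseteq\{f_{\rm NR}\ge s-\Gamma\}.$$

Taking the infimum of the cost over these sets proves the claim. ∎

### A.6 Proof for Theorem 4

In the notation of Appendix A.2, $f(x+\zeta)=s-\sqrt\lambda\,\hat\zeta_{d+1}$. Apply (9) and the fact that $\sigma$ is $\frac14$-Lipschitz. ∎

## B Limitations

Our results concern full-batch training under (3), and we report no experiments. The constant in Theorem 2(b) is very small, and reaching the rate $\sqrt\kappa$ requires $\gamma^2T$ exponential in $1/\kappa$. The lower bound identifies the best possible general guarantee and does not describe typical datasets. In particular, its two signs are consistent with the average cost increases that Krishna et al. observed. Theorem 3 treats logistic training of the tangent model, whereas they consider kernel ridge regression. We do not claim that Theorems 3 and 4 are optimal.
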